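# A Short Convergence Proof for Global Inexact Newton Methods with a Corrected Damping Range

Claude

*Autonomous unpublished manuscript*

## Contents

**0. Introduction**
**1. Convergence Theory**
  1.1 Damped inexact Newton iteration
  1.2 Global convergence
**2. Analysis of the Original Damping Range**
**References**

### Abstract

Deuflhard's global convergence theorem for damped inexact Newton methods assumes a unique solution, a Lipschitz continuous Jacobian that is nonsingular on a compact level set component, and relative inner residuals of at most $\delta<1$. It asserts convergence for an explicit range of damping factors, gives an optimal damping strategy, and states that this strategy eventually takes full steps. As printed in the original preprint, the range is too large: it admits iterations that cycle or leave the domain. A short proof, based on one inequality, is given for the theorem with the Kantorovich quantity in the range multiplied by $1+\delta$. No smaller factor is possible in general. Convergence of the original optimal strategy and the transition to full steps are proved without any correction.

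## 0. Introduction

Damping is the usual remedy when Newton's method has to start far from a solution. If the linear system of each step is solved only approximately, two errors work against the expected decrease of the residual: the inner residual and the nonlinearity. A global convergence theorem has to say which damping factors keep both under control.

The local theory of inexact Newton methods is due to DEMBO/EISENSTAT/STEIHAUG [2]. Global results were obtained by BANK/ROSE [1] and, for steps accepted by a test on the actual decrease, by EISENSTAT/WALKER [5]. The subject here is the main theorem of DEUFLHARD [3, Theorem 2], which prescribes an explicit interval of damping factors. Its proof is not given in [3]. The closest arguments known to the present author are the following.

- a) DEUFLHARD [4, Chapter 3] bounds the residual reduction of the damped exact method by a parabola whose coefficient contains an inverse Jacobian. A piecewise linear majorant of this parabola then gives a uniform reduction factor.
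- b) POLYAK/TREMBA [7] treat particular step size rules for the exact method. They separate a damped from an undamped stage and sum the step lengths to keep the iterates in the domain. An inexact method of this type is studied by JAKOVETIĆ/KREJIĆ/MALASPINA [6].
- c) POTSCHKA [8, Lemmas 6 and 7, Theorem 2] proves geometric decrease for inexact steps and concludes by a Cauchy argument, using a uniform bound of the correction by the residual. That theorem is local. His global theorem concerns another step size rule and relies on Newton paths.

The proof below reads the upper end of the damping interval directly as a bound on the Taylor remainder. Inserting this bound removes the Lipschitz constant and the length of the correction from the estimate. The resulting inequality both keeps the step in the domain and gives the reduction factor. Convergence on the whole interval thus needs no inverse Jacobian, no piecewise majorant, no division into stages and no summation of steps.

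The gain is one of economy, and the ingredients are known. The Taylor estimate and the connectedness argument are classical. A reduction factor proportional to the safety margin appears in [4], and the quantity $h_k$ used below is the one behind Algorithm 3 of [7].

The statement in [3] cannot be proved literally, because it is false: a factor is missing from its damping interval. Section 1 proves the corrected theorem, with no additional assumption on the problem. Section 2 recovers the printed interval in three special cases, refutes it in general, and shows that the correction is sharp. All statements about [3] refer to the preprint. Its journal version and the monograph [4], which is cited from memory, were not at hand and may contain a similar correction.

## 1. Convergence Theory

Let $D\subseteq\mathbb R^n$ be open and convex, and let $F:D\to\mathbb R^n$ be of class $C^1$. Suppose that $x^*$ is the only zero of $F$ in $D$ and that $F'(x^*)$ is nonsingular. Fix any vector norm with its induced matrix norm, and write
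$$g:=F'(x^*)^{-1}F .$$

### 1.1 Damped inexact Newton iteration

Given $x^0\in D$ and Jacobian approximations $M(x)$, put $s(x):=-M(x)^{-1}F(x)$ and consider
$$x^{k+1}=x^k+\lambda_k s^k,\qquad s^k:=s(x^k),\qquad 0<\lambda_k\le1. \tag{1.1}$$
In terms of $g$, the assumptions [3, (1.16)] are
$$
\begin{aligned}
\text{a)}\quad& M(x)\text{ is nonsingular for }x\in D,\\
\text{b)}\quad& \text{the path component }D_0\text{ of }x^0\text{ in }\{x\in D:\|g(x)\|\le\|g(x^0)\|\}\text{ is compact},\\
\text{c)}\quad& \|g'(y)-g'(x)\|\le\omega\|y-x\|\text{ for }x,y\in D,\\
\text{d)}\quad& g'(x)\text{ is nonsingular for }x\in D_0,\\
\text{e)}\quad& \|g(x)+g'(x)s(x)\|\le\delta_*(x)\|g(x)\|\text{ and }0\le\delta_*(x)\le\delta<1\text{ for }x\in D_0 .
\end{aligned}\tag{1.2}
$$
For $x^k\in D_0$, abbreviate $u_k:=\|g(x^k)\|$ and $\delta_k:=\delta_*(x^k)$. The Kantorovich quantity and the optimal damping factor of [3] are
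$$h_k^*:=\omega\|s^k\|\,\|g'(x^k)^{-1}\|,\qquad \lambda_k^*:=\min\Bigl(1,\frac{1-\delta_k}{h_k^*}\Bigr). \tag{1.3}$$
Theorem 2 of [3], which also assumes $M(x^*)=F'(x^*)$, asserts convergence to $x^*$ for
$$\lambda_k\in\Bigl[\varepsilon,\ \min\Bigl(1,\frac{2(1-\delta_k)}{h_k^*}-\varepsilon\Bigr)\Bigr],\qquad 0<\varepsilon<\frac1{h_k^*}, \tag{1.4}$$
and asserts that $\lambda_k^*=1$ for all large $k$.

It is more convenient to work with
$$h_k:=\frac{\omega\|s^k\|^2}{u_k},\qquad \hat\lambda_k:=\min\Bigl(1,\frac{1-\delta_k}{h_k}\Bigr). \tag{1.5}$$
If $u_k=0$, then $s^k=0$, and $h_k$ is defined to be $0$. A positive number divided by zero is read as $+\infty$.

### 1.2 Global convergence

**Theorem 1** *Let $F$ be as above and assume (1.2).*

*a) Fix $\varepsilon>0$ and suppose that in every step*
$$\lambda_k\in\Bigl[\varepsilon,\ \min\Bigl(1,\frac{2(1-\delta_k)}{h_k}-\varepsilon\Bigr)\Bigr]. \tag{1.6}$$
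*Then the iterates (1.1) remain in $D_0$ and converge to $x^*$, with*
$$u_{k+1}\le\bigl(1-\tfrac12(1-\delta)\varepsilon\bigr)\,u_k . \tag{1.7}$$

*b) The range (1.6) contains the range (1.4) with $h_k^*$ replaced by $(1+\delta_k)h_k^*$. Along every iteration as in a), $\lambda_k^*=\hat\lambda_k=1$ for all large $k$.*

*c) There is an $\varepsilon>0$ such that $\lambda_k^*$ and $\hat\lambda_k$ lie in the range (1.6) whenever $x^k\in D_0$. Hence both strategies converge to $x^*$ and eventually take full steps.*

**Proof.** a) Let $x=x^k\in D_0$, and write $s,\lambda,u$ for $s^k,\lambda_k,u_k$. The upper bound in (1.6) gives
$$\frac\omega2\|s\|^2\le\frac{(1-\delta_k)\,u}{\lambda+\varepsilon}. \tag{1.8}$$
By convexity, $I:=\{t\in[0,\lambda]:x+ts\in D\}$ is an interval containing $0$. For $t\in I$,
$$g(x+ts)=(1-t)\,g(x)+t\bigl(g(x)+g'(x)s\bigr)+\int_0^t\bigl(g'(x+\tau s)-g'(x)\bigr)s\,d\tau .$$
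Hence (1.2.c), (1.2.e) and (1.8) yield
$$\|g(x+ts)\|\le u-t(1-\delta_k)u+\frac{\omega}{2}t^2\|s\|^2\le\Bigl[1-(1-\delta_k)\,t\Bigl(1-\frac t{\lambda+\varepsilon}\Bigr)\Bigr]u . \tag{1.9}$$
The right side is at most $u$, so the segment $x+Is$ lies in $D_0$. Thus $I$ is the preimage in $[0,\lambda]$ both of the open set $D$ and of the closed set $D_0$. Therefore $I=[0,\lambda]$ and $x^{k+1}\in D_0$.

At $t=\lambda$, (1.9) gives (1.7), because $\lambda\varepsilon/(\lambda+\varepsilon)\ge\varepsilon/2$. Every cluster point of the iterates in the compact set $D_0$ is therefore a zero of $g$, so $x^k\to x^*$.

b) Let $\beta:=\max_{x\in D_0}\|g'(x)^{-1}\|$. For $x^k\in D_0$, (1.2.e) gives
$$\|s^k\|\le\|g'(x^k)^{-1}\|\,\|g'(x^k)s^k\|\le(1+\delta_k)\,\|g'(x^k)^{-1}\|\,u_k . \tag{1.10}$$
Insertion into (1.5) and (1.3) shows that
$$h_k\le(1+\delta_k)h_k^*,\qquad h_k^*\le2\omega\beta^2u_k . \tag{1.11}$$
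The first inequality is the inclusion of ranges. Since $u_k\to0$, both $h_k^*$ and $h_k$ are eventually below $1-\delta$, and then $\lambda_k^*=\hat\lambda_k=1$.

c) Put $H:=\max(1,4\omega\beta^2u_0)$ and $\varepsilon:=(1-\delta)^2/H$. By (1.11), $h_k^*\le H$ and $h_k\le H$. Either choice $\lambda\in\{\lambda_k^*,\hat\lambda_k\}$ therefore satisfies $\varepsilon\le\lambda\le1$ and
$$\lambda h_k\le(1+\delta)(1-\delta_k),\qquad \varepsilon h_k\le(1-\delta)(1-\delta_k).$$
Adding these inequalities gives (1.6). ∎

**Remark.** The first bound in (1.9) equals $\bigl(1-t(1-\delta_k)+\frac12t^2h_k\bigr)u_k$. Its minimizer on $[0,1]$ is $\hat\lambda_k$, which is the meaning of local optimality. Likewise $\lambda_k^*$ minimizes the parabola with $h_k^*$ in place of $h_k$, which is the right side of [3, (1.20)]. That parabola is a valid bound when $h_k\le h_k^*$, but not in general, as Example 3 below shows.

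**Remark.** The proof uses neither $M(x^*)=F'(x^*)$ nor $\varepsilon<1/h_k^*$, and it does not require $\delta_k\to0$. Part a) does not use (1.2.d).

## 2. Analysis of the Original Damping Range

The proof of the corrected theorem is complete. This section examines how much of the printed range (1.4) can be kept.

**Corollary 2** *Under the assumptions (1.2), let the $\lambda_k$ satisfy (1.4). Then $x^k\to x^*$, and $\lambda_k^*=1$ for all large $k$, in each of the following cases:*

*a) $\|g'(x^k)s^k\|\le\|g(x^k)\|$ in every step;*

*b) $\delta<\varepsilon$;*

*c) the iterates remain in $D_0$ and $\delta_k\to0$.*

**Proof.** In case a), the first inequality in (1.10) gives $h_k\le h_k^*$, so (1.4) implies (1.6).

In case b), put $\varepsilon':=(\varepsilon-\delta)/2$. Then $(1+\delta)(\lambda_k+\varepsilon')\le\lambda_k+\varepsilon$, and (1.11) gives
$$(\lambda_k+\varepsilon')h_k\le(\lambda_k+\varepsilon)h_k^*\le2(1-\delta_k).$$
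Thus (1.6) holds with $\varepsilon'$ in place of $\varepsilon$.

In case c), $\delta_k\le\varepsilon/2$ from some index on. From there the same computation gives (1.6) with $\varepsilon/4$ in place of $\varepsilon$, and the proof of Theorem 1 applies to the remaining steps. ∎

Case a) includes the exact Newton method. In the Euclidean norm it also includes corrections that minimize $\|g(x^k)+g'(x^k)s\|$ over a linear subspace, since $g'(x^k)s^k$ is then an orthogonal projection of $-g(x^k)$.

In general an inexact correction may overshoot, and then (1.4) fails.

**Example 3** *Let $0<\delta<1$ and $1\le c<1+\delta$. There is a scalar problem satisfying (1.2), with $M=F'$ near $x^*$, for which (1.4) with $h_k^*$ replaced by $c\,h_k^*$ admits a first step that leaves $D$.*

**Proof.** Take $F(x)=\frac12(x^2-1)$ for $x>0$, so that $x^*=1$, $g=F$ and $\omega=1$. Let $x^0=p\in(0,1)$. Choose a smooth function $\delta_*$ with values in $[0,\delta]$ that equals $\delta$ at $p$ and vanishes near $1$. Put $M(x):=x/(1+\delta_*(x))$. Then (1.2.e) holds with equality, and
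$$u_0=\frac{1-p^2}2,\qquad s^0=\frac{(1+\delta)u_0}p,\qquad h_0^*=\frac{s^0}p=\frac{(1+\delta)(1-p^2)}{2p^2}.$$
As $p$ varies, $h_0^*$ takes every positive value. Choose $p$ so that
$$c\,h_0^*<2(1-\delta)<(1+\delta)h_0^* .$$
By the left inequality, $\lambda_0=1$ is admitted for all small $\varepsilon$. By the right one,
$$F(p+s^0)=-u_0+ps^0+\tfrac12(s^0)^2=\bigl(\delta+\tfrac12(1+\delta)h_0^*\bigr)u_0>u_0 . \tag{2.1}$$
Hence $p+s^0>\sqrt{2-p^2}$. On $D:=(0,\,p+s^0)$ all assumptions hold, with $D_0=[\,p,\sqrt{2-p^2}\,]$, but $x^1\notin D$. ∎

For $c=1$ this refutes the printed theorem, and (2.1) contradicts [3, (1.20)]. Since $c$ may be arbitrarily close to $1+\delta$, the factor in Theorem 1 b) is sharp. The failure occurs in the first step, so an asymptotic condition on the inner accuracy, such as [3, (1.11)], cannot prevent it.

Nor is it enough to assume only that the iterates stay in $D_0$.

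**Example 4** *There is a problem in the Euclidean plane satisfying (1.2), with $M=F'$ near $x^*$, for which (1.4) admits a cycle of period three in $D_0$.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. On the open unit disc $D$, let
$$F(z)=z+\tfrac12\bar z^{\,2},\qquad F'(z)v=v+\bar z\bar v .$$
Since $|F(z)|\ge|z|/2$, the only zero is $x^*=0$. Moreover $g=F$, $\omega=1$ and $\|F'(z)^{-1}\|\le1/(1-|z|)$.

Let $x^0=i/10$. Its level set lies in the disc $|z|\le\frac14$ and is therefore compact. It is also star-shaped, because
$$\frac{\partial}{\partial\rho}|F(\rho e^{i\theta})|^2=2\rho+3\rho^2\cos3\theta+\rho^3\ge\rho(1-\rho)(2-\rho)\ge0\qquad(0\le\rho<1).$$
So $D_0$ is the whole level set.

Put $\zeta:=e^{2\pi i/3}$ and $z_k:=\zeta^kx^0$. Each of these three points satisfies $\bar z^{\,2}=iz/10$. Hence $F(z_k)=(1+i/20)z_k$, and $z_k\in D_0$. Let $M(z_k)$ be multiplication by $(1+i/20)/(1-\zeta)$, and let $M=F'$ elsewhere. At $z=z_k$ the correction is $s=(\zeta-1)z$, and
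$$F(z)+F'(z)s=\Bigl(\zeta+\frac i{10}\bigl(\bar\zeta-\tfrac12\bigr)\Bigr)z .$$
The bracket has squared modulus $1-\frac{3\sqrt3}{20}+\frac7{400}<\bigl(\frac78\bigr)^2$. As $|F(z_k)|\ge|z_k|$, (1.2.e) holds with $\delta_*\equiv\delta=\frac78$.

Finally, $h_k^*\le\sqrt3/9<\frac15$ at these points, so $2(1-\delta)/h_k^*>\frac54$. Thus (1.4) admits $\lambda_k\equiv1$ for every $\varepsilon\in(0,\frac14]$, and this choice gives $x^k=z_k$ for all $k$. ∎
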